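# Law-making for tolerant players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Schewe showed that it is NP-hard to approximate the best payoff that a designated player, the dictator, can obtain in a political or Nash equilibrium of a multi-player mean-payoff game. Their reduction needs players who deviate for a vanishing gain. We ask what remains of this hardness when the players tolerate a loss of $\varepsilon$. Strategies are pure, rewards lie in $[0,1]$, and the task is to find an $\varepsilon$-equilibrium that pays the dictator at least as much as the best exact one.

For every fixed rational $\varepsilon\in(0,1)$, we solve this task for $k$ players and $m$ edges in time $m^{\ln k/L(\varepsilon)}$ times a polynomial. Here $L(\varepsilon)=\Theta(\ln\frac1{1-\varepsilon^2})$ is the function in the sharp form of Pinsker's inequality. Under the exponential time hypothesis (ETH), this exponent is optimal up to one absolute constant factor over the whole range of $\varepsilon$. Under the strong ETH, it is optimal up to a factor that tends to $4$ as $\varepsilon\to0$. Finally, tolerance $1-m^{-c}$ is achievable in polynomial time for every $c>0$, whereas tolerance $1-m^{-o(1)}$ is not, unless the randomised ETH fails.

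## 1 Introduction

A political equilibrium [14], also called a leader equilibrium, is a strategy profile laid down by one player, the *dictator*, such that none of the other players, her *followers*, gains by deviating. It is natural to expect that followers will put up with a rule if breaking it would bring them very little.

*How much easier is it to design good rules for players who are prepared to forgo a gain of $\varepsilon$?*

The hardness proof of Gupta and Schewe [14, Section 3.2] suggests that it might be much easier. From a formula with $n$ variables, they build a game in which the dictator earns 1 in some equilibrium if the formula is satisfiable, and 0 in all equilibria otherwise. She earns 1 by leading the play into a ring of length $n$. However she steers through this ring, every follower receives at least $1-1/n$ there, and no payoff exceeds 1. Followers with a tolerance of $1/n$ will therefore let her have her way, whatever the formula.

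**Tolerance in mean-payoff games.** The payoffs of the followers serve as the memory of such a reduction: they hold a truth assignment, which the play inspects by offering followers a chance to leave. Tolerance makes this memory imprecise. We show how to store about $\ln m\ln k/L(\varepsilon)$ bits in it nonetheless, where
$$L(\varepsilon)=\min\Big\{\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}\ :\ \alpha,\beta\in[0,1],\ \alpha-\beta\ge\varepsilon\Big\}.$$
This function is asymptotic to $2\varepsilon^2$ as $\varepsilon\to0$, and to $\ln\frac1{1-\varepsilon}$ as $\varepsilon\to1$. We also give an algorithm whose running time is exponential in the same quantity.

**Results.** Consider turn-based games with pure strategies, rewards in $[0,1]$, $k$ players, $m$ edges, and encoding length $N$. We seek an $\varepsilon$-equilibrium, political or Nash, that is at least as good for the dictator as every exact equilibrium of the same kind.

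| Tolerance | Achievable time | Excluded time | Assumption |
|---|---|---|---|
| fixed rational $\varepsilon\in(0,1)$ | $m^{\ln k/L(\varepsilon)}\,\mathrm{poly}(N)$ | $N^{c\ln N/L(\varepsilon)}\,\mathrm{poly}(N)$, for an absolute $c>0$ | ETH |
| fixed rational $\varepsilon\in(0,\frac12)$ | as above | $m^{c\ln k}\,\mathrm{poly}(N)$, for every $c<1/L(2\varepsilon)$ | strong ETH |
| $1-m^{-1/t}$, large fixed $t$ | $N^{O(t)}$ | $O(N^{ct})$, for an absolute $c>0$ | randomised ETH |

The algorithms are unconditional and need no oracle for two-player games. The lower bounds are our main contribution. They hold for rewards in $\{0,1\}$, and even for distinguishing games in which an exact Nash equilibrium pays the dictator 1 from games in which every $\varepsilon$-political equilibrium pays her 0.

This shows how far the inapproximability result of [14, Corollary 1] can be strengthened. For a fixed positive tolerance, the gap problem is not NP-hard unless NP has quasi-polynomial algorithms. Under ETH, however, it has no polynomial algorithm even when the followers tolerate a loss of 99% of the payoff range.

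**Related Work.** The closest works are [14] and the NP-completeness of pure Nash equilibria with payoff constraints, due to Ummels and Wojtczak [18]. Brice, Raskin, and van den Bogaard [7] prove NP-completeness of the threshold problem for $\varepsilon$-subgame-perfect equilibria. These problems leave no gap between exact and approximate stability. Brice, Henzinger, and Thejaswini [6] study such a gap in stochastic stopping games, where the problem is PSPACE-hard and in EXPTIME. We know of no earlier bounds of the kind above for deterministic mean-payoff games.

For bimatrix games, sampling gives algorithms with exponent $O(\log N/\varepsilon^2)$ [2, 16, 1], so some quasi-polynomial bound is to be expected here too. Nearly matching ETH bounds for constrained equilibria are known for small constant $\varepsilon$ [5] and for all $\varepsilon<1/8$ [10]. They use PCP theorems and lose a growing factor in the exponent. Golowich [13] addresses the dependence on vanishing $\varepsilon$ for bimatrix games and free games. Our reductions use no PCP theorem, lose only a constant factor, and cover every $\varepsilon<1$.

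Several ingredients are borrowed. Reward and punish profiles, flows, and the division of a reduction into validation and evaluation phases come from [14, 18]. Our first gadget combines hashing, as in Bloom filters [4], with the covering argument behind random access codes [3]. The second uses expansion, as in one-probe membership schemes [8], and indexes players by subsets to force a distribution to spread out, as in [2, 11]. Polynomial fingerprints are standard. So is entropy as a measure of progress [9, 19]. The function $L$ is Vajda's tight form of Pinsker's inequality, see [12].

## 2 Preliminaries

A *multi-player mean-payoff game* consists of a set $P$ of $k\ge2$ players, one of whom is the dictator $d$; a directed graph $(V,E)$ with $m$ edges and no dead ends; an initial vertex $v_0$; a partition $(V_p)_{p\in P}$ of $V$; and rewards $r_p:E\to[0,1]\cap\mathbb Q$. The rewards are listed explicitly, so the encoding length $N$ is at least $km$.

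The owner of the current vertex chooses the next one. The resulting play $\pi=v_0v_1\ldots$ pays player $p$
$$r_p(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i<n}r_p(v_i,v_{i+1}).$$
Strategies are pure and may depend on the whole history.

Let $F=P\setminus\{d\}$ for political equilibria and $F=P$ for Nash equilibria. A profile is an *$\varepsilon$-equilibrium* if no player in $F$ can raise her payoff by more than $\varepsilon$ by changing only her own strategy. It is *exact* if $\varepsilon=0$. Exact equilibria exist [17], and we write $\mathsf{opt}$ for the best payoff of the dictator among them. We study two problems.

- $\mathsf{Opt}(\varepsilon)$: find an $\varepsilon$-equilibrium that pays the dictator at least $\mathsf{opt}$, and report her payoff.
- $\mathsf{Gap}(\varepsilon)$: given a game with rewards in $\{0,1\}$, accept if an exact Nash equilibrium pays the dictator 1, and reject if every $\varepsilon$-political equilibrium pays her 0.

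An algorithm for either version of $\mathsf{Opt}(\varepsilon)$ solves $\mathsf{Gap}(\varepsilon')$ for all $\varepsilon'\ge\varepsilon$.

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both with natural logarithms. The expression minimised in the definition of $L$ is denoted $\mathrm{kl}(\alpha\|\beta)$. As $\mathrm{kl}$ is jointly convex, $L$ is convex, and hence Lipschitz on compact subintervals of $(0,1)$. Moreover,
$$\max\Big\{2\varepsilon^2,\ \ln\frac1{1-\varepsilon^2}\Big\}\le L(\varepsilon)\le\ln\frac1{1-\varepsilon},\qquad L(\varepsilon)\le4\varepsilon^2\ \text{ for }\varepsilon\le\tfrac12.\tag{1}$$
The lower bounds are the Pinsker and Bretagnolle–Huber inequalities. The upper bounds follow by taking $(\alpha,\beta)=(1,1-\varepsilon)$ and $(\frac12+\varepsilon,\frac12)$. The latter choice also gives $L(\varepsilon)=2\varepsilon^2+O(\varepsilon^4)$.

ETH [15] states that, for some $s>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{sn})$. The randomised ETH states the same for bounded-error algorithms. The strong ETH states that, for every $\zeta>0$, there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\zeta)n})$. Formulas have no repeated clauses, and $[n]=\{1,\dots,n\}$.

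## 3 Optimal strategy profiles under tolerance

We proceed in three steps.

1. We reduce satisfiability to $\mathsf{Gap}(\varepsilon)$, given a way of storing words in payoff vectors (Lemma 1).
2. We provide such storage for small and for large tolerances (Lemmas 2 and 4), and derive the lower bounds (Theorems 1–3).
3. We give the algorithm (Theorem 4).

### 3.1 Hardness from registers

A *register* with $S$ cells over an alphabet $A$ consists of

- a set $P'$ of followers,
- a finite list $Z$ of vectors in $\{0,1\}^{P'}$, and
- a *test* for each pair $(i,a)\in[S]\times A$.

A test is a nonempty set of *demands* $(p,\theta)\in P'\times([0,1]\cap\mathbb Q)$, at most one for each follower. A vector $x$ passes the test *with slack $\varepsilon$* if $x_p\ge\theta-\varepsilon$ for all these demands. We speak of an *$(\varepsilon,\lambda)$-register* if two conditions hold.

- **(write)** For every word $a_1\ldots a_S\in A^S$, some rational convex combination of $Z$ passes all the tests $(i,a_i)$ with slack 0.
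- **(read)** For every $x$ in the convex hull of $Z$ and every cell $i$, there are at most $\lambda$ letters $a$ such that $x$ passes the test $(i,a)$ with slack $\varepsilon$.

Fix such a register. Suppose that $K=|A|$ is a power of two, and let $w$ be a common denominator of the thresholds $\theta$. Let $\varphi$ be a CNF formula with $|\varphi|\geq 1$ clauses and at most $S\log_2K$ variables. We distribute the variables over the cells, so that words in $A^S$ describe truth assignments.

When $\lambda>1$, a cell may show different letters at different times. We use fingerprints to prevent the dictator from exploiting this. Put $M=\max\{K,S\lambda^{2S}\}$, choose a prime field $\mathbb F$ with $M<|\mathbb F|\le2M$, and identify $A$ with a subset of $\mathbb F$. The *fingerprint* of a word at $\omega\in\mathbb F$ is $\sum_ia_i\omega^{i-1}$.

The game has the players $P'\cup\{d\}$. Unless we say otherwise, vertices belong to the dictator and edges pay 0 to everyone. For each $\theta\in\{0,\frac1w,\dots,1\}$ there is an *exit* $X_\theta$. This is a cycle of length $w$ that cannot be left, in which exactly $\theta w$ edges pay 1 to every follower.

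**Validation phase.** There is one round for each $\omega\in\mathbb F$, in a fixed order. The dictator opens the round by announcing a value $f\in\mathbb F$. The round then contains one pass for each clause $C$, in which she spells a word.

The pass uses vertices $(\omega,f,C,i,s,b)$ with $0\le i\le S$, $s\in\mathbb F$, and $b\in\{0,1\}$. It starts at $i=s=b=0$. For each $i\ge1$ and each letter $a$, there is a fresh path
$$(\omega,f,C,i-1,s,b)\ \leadsto\ (\omega,f,C,i,s+a\omega^{i-1},b').$$
Here $b'=1$ if and only if $b=1$ or the letter $a$ in cell $i$ satisfies a literal of $C$. The path has one inner vertex for each demand $(p,\theta)$ of the test $(i,a)$. This vertex belongs to $p$, who can either continue or move to $X_\theta$.

A vertex with $i=S$ leads to $X_0$ unless $s=f$ and $b=1$. If these two conditions hold, it leads to the next pass, to the next round, or, at the very end, to the evaluation phase.

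**Evaluation phase.** This phase consists of a hub with one cycle of length two for each $z\in Z$. Both edges of the cycle pay $z$ to the followers and 1 to the dictator.

**Lemma 1.** *The game has $k=|P'|+1$ players, rewards in $\{0,1\}$, and*
$$m\le2|Z|+\big(|\varphi|\,w\,k\,K\,S\,\lambda^S\big)^{O(1)}$$
*edges. It can be built in time polynomial in this bound. It is a yes-instance of $\mathsf{Gap}(\varepsilon)$ if $\varphi$ is satisfiable, and a no-instance otherwise.*

*Proof.* Outside the evaluation phase there are $O(|\mathbb F|^3|\varphi|SKk+w^2)$ edges, which gives the bounds on size and time. The dictator receives 1 if the play reaches the hub, and 0 otherwise.

Suppose that $a_1\ldots a_S$ satisfies $\varphi$. The dictator always announces the fingerprint of this word and always spells this word. At the hub, she realises the convex combination from (write) periodically. The followers always continue. Every exit offered to a follower along this play is worth at most her payoff, and the dictator has her highest possible payoff. Hence this is an exact Nash equilibrium.

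Conversely, suppose that the play $\pi$ of an $\varepsilon$-political equilibrium reaches the hub. Let $x$ be a limit point of the followers' average reward vectors along $\pi$. Then $x$ lies in the convex hull of $Z$, and $x_p\ge r_p(\pi)$ for all followers $p$.

Whenever $p$ declines the exit $X_\theta$, we have $r_p(\pi)\ge\theta-\varepsilon$. Thus $x$ passes, with slack $\varepsilon$, every test met along $\pi$. By (read), the dictator uses at most $\lambda$ letters in each cell, and so she spells at most $\lambda^S$ different words in total.

Two different words have the same fingerprint at fewer than $S$ points. Since $|\mathbb F|>S\lambda^{2S}$, there is an $\omega$ at which all the spelled words have different fingerprints. In round $\omega$, every pass spells a word with the announced fingerprint. All these passes therefore spell the same word, and this word satisfies every clause. □

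### 3.2 Registers for small tolerances

The first register stores a letter by raising the payoff of one follower by just over $2\varepsilon$. The difficulty is to do this for all cells at once with few vectors.

**Lemma 2.** *Fix $\varepsilon\in(0,\frac12)$ and $\eta>0$. There are integers $B$ and $c_0$, and a power of two $q$, with the following property. If $B$ divides $S$ and $K>1$ is a power of $q$, then there is an $(\varepsilon,1)$-register with $S$ cells, $K$ letters, $2SK$ followers, denominator $w\le c_0$, and*
$$|Z|\le c_0\,K\,e^{(L(2\varepsilon)+\eta)S}.$$
*It can be built in time polynomial in its size.*

*Proof.* By perturbing a minimiser in the definition of $L(2\varepsilon)$, we find dyadic rationals $0<\beta<\alpha<1$ with
$$\alpha-\beta>2\varepsilon\qquad\text{and}\qquad\mathrm{kl}(\alpha\|\beta)<L(2\varepsilon)+\eta.$$
Let $q$ be a power of two that is a common denominator of $\alpha$ and $\beta$. Fix $Y\subseteq\mathbb F_q$ with $|Y|=\beta q$.

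For a multiple $B$ of $q$, call a vector in $\mathbb F_q^B$ *good* if exactly $\alpha B$ of its entries lie in $Y$. By the standard estimate for binomial coefficients, the fraction of good vectors is
$$\rho=\binom B{\alpha B}\beta^{\alpha B}(1-\beta)^{(1-\alpha)B}\ge\frac{e^{-B\,\mathrm{kl}(\alpha\|\beta)}}{B+1}.$$
Put $\ell=\lceil B/\rho\rceil$ and $\alpha'=\alpha(1-2^{-B})$. We fix $B$ large enough that
$$\ell\le e^{(L(2\varepsilon)+\eta)B}\qquad\text{and}\qquad\alpha'-\beta>2\varepsilon.$$

*Construction.* Let $A$ be the coordinate space over $\mathbb F_q$ with $K$ elements, and split the cells into blocks of length $B$. The list $Z$ has one vector for each choice of

- an element $u\in A$,
- a codebook $(g^1,\dots,g^\ell)$ of vectors in $\mathbb F_q^B$, and
- an index in $[\ell]$ for each block.

All blocks share the codebook. Hence $|Z|=Kq^{B\ell}\ell^{S/B}$, where $q^{B\ell}$ is a constant.

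Given such a choice, let $h\in\mathbb F_q^S$ be the concatenation of the selected codebook entries. For each $(i,a)$ there are two followers, $(i,a)^+$ and $(i,a)^-$. If $\langle u,a\rangle-h_i\in Y$, the first receives 1 and the second 0. Otherwise the rewards are reversed. The test $(i,a)$ demands $\alpha'$ for $(i,a)^+$, and $1-\beta$ for every $(i,a')^-$ with $a'\ne a$.

*Reading.* Suppose that $x$ passes the tests $(i,a)$ and $(i,a')$ with slack $\varepsilon$, where $a\neq a'$. Then
$$1=x_{(i,a)^+}+x_{(i,a)^-}\ge(\alpha'-\varepsilon)+(1-\beta-\varepsilon)>1,$$
a contradiction.

*Writing.* Given $a_1\ldots a_S$, choose $u$ and the codebook uniformly and independently. For each block, let $y\in\mathbb F_q^B$ list the values $\langle u,a_i\rangle$ of its cells. Select the least $j$ such that $y-g^j$ is good, and select $j=1$ if there is none. This defines a rational distribution on $Z$.

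Conditionally on $u$, the vectors $y-g^1,\dots,y-g^\ell$ of a given block are independent and uniform. This has two consequences for the error $e_i=\langle u,a_i\rangle-h_i$ in a cell $i$.

First, a good vector is found with probability $1-(1-\rho)^\ell\ge1-2^{-B}$, and it is then uniform among the good vectors. Hence $\Pr[e_i\in Y]\ge\alpha'$, which meets the demand of $(i,a_i)^+$.

Second, $e_i$ is independent of $u$. For $a\ne a_i$, the value
$$\langle u,a\rangle-h_i=\langle u,a-a_i\rangle+e_i$$
is therefore uniform in $\mathbb F_q$. So $(i,a)^-$ receives exactly $1-\beta$ on average. □

### 3.3 Registers for large tolerances

For $\varepsilon\ge\frac12$, no register with at least two letters can have $\lambda=1$: the midpoint of two written vectors passes the tests of both. We therefore allow larger $\lambda$, and force the letters of a cell to compete for disjoint parts of $Z$.

Let $\lambda\ge4$ be a power of two and let $S\ge1$. Put $|A|=K=\lambda^S$ and $\Delta=S+1$. A *code* assigns a word $g(a)\in[\lambda^4]^{\lambda\Delta}$ to each letter $a$. Write
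$$\Gamma(a)=\{(u,g(a)_u):u\in[\lambda\Delta]\}.$$
The code is *expanding* if $\big|\bigcup_{a\in X}\Gamma(a)\big|\ge(\lambda-1)\Delta|X|$ for all $X\subseteq A$ with $|X|\le\lambda$.

**Lemma 3.** *A code with uniform, $\lambda$-wise independent codewords is expanding with probability at least $2/3$. For fixed $\lambda$, an expanding code can be found deterministically in time polynomial in $K$.*

*Proof.* Fix $X$ of size $\ell\le\lambda$, and reveal the $\ell\lambda\Delta$ symbols of its codewords one by one. Whatever has been revealed so far, the next symbol repeats an earlier symbol in the same position with probability at most $\lambda^{-3}$. If $X$ violates expansion, there are at least $\ell\Delta$ repeats. The probability of this is at most
$$\binom{\ell\lambda\Delta}{\ell\Delta}\lambda^{-3\ell\Delta}\le(e\lambda^{-2})^{\ell\Delta}\le\lambda^{-\ell(S+1)}.$$
There are at most $\lambda^{\ell S}$ sets of size $\ell$. The total failure probability is therefore at most $\sum_{\ell\ge1}\lambda^{-\ell}\le1/3$.

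For the second claim, identify the possible codewords with a field of size $\lambda^{4\lambda\Delta}\le K^{8\lambda}$, and $A$ with a subset of this field. The values of a random polynomial of degree less than $\lambda$ are uniform and $\lambda$-wise independent. We try all of the at most $K^{8\lambda^2}$ polynomials, and check all sets $X$ for each. □

**Lemma 4.** *From an expanding code we can build, in time $\lambda^{O(S)}$, a register with $S$ cells, $\lambda^S$ letters, denominator $w=\lambda$, and $|P'|,|Z|\le\lambda^{6S}$. It is an $(\varepsilon,\lambda)$-register for every $\varepsilon<1-2/\lambda$.*

*Proof.* There is one vector for each pair $(u,h)\in[\lambda\Delta]\times[\lambda^4]^S$. There is one follower $(i,a,W)$ for each cell $i$, letter $a$, and set $W\subseteq[\lambda\Delta]$ of size $\Delta$. The vector $(u,h)$ pays her 1 if
$$u\notin W\quad\text{and}\quad h_i=g(a)_u,$$
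and 0 otherwise. The test $(i,a)$ demands $1-1/\lambda$ for all followers $(i,a,W)$. We have $|Z|=\lambda(S+1)\lambda^{4S}$ and $|P'|\le S\lambda^S(e\lambda)^{S+1}$, and both are at most $\lambda^{6S}$.

To write $a_1\ldots a_S$, choose $u$ uniformly and set $h_i=g(a_i)_u$ for all $i$. Every follower $(i,a_i,W)$ then receives $1-1/\lambda$ on average.

For (read), suppose that a vector $x$ in the convex hull of $Z$ passes the tests $(i,a)$ with slack $\varepsilon$ for all $a$ in a set $X$ of $\lambda$ letters. Apply Hall's theorem to $(\lambda-1)\Delta$ copies of each letter in $X$. By expansion, we obtain pairwise disjoint sets $\Gamma'(a)\subseteq\Gamma(a)$ of size $(\lambda-1)\Delta$.

Let $W_a$ consist of the $\Delta$ positions that do not occur in $\Gamma'(a)$. The vector $(u,h)$ pays the follower $(i,a,W_a)$ exactly when $(u,h_i)\in\Gamma'(a)$. It thus pays at most one of these $\lambda$ followers, and their coordinates in $x$ sum to at most 1. But each coordinate is at least $1-1/\lambda-\varepsilon>1/\lambda$, a contradiction. □

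### 3.4 Lower bounds

It remains to choose the dimensions of the registers.

**Theorem 1.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $\varepsilon\in(0,1)$, $\mathsf{Gap}(\varepsilon)$ cannot be solved in time $N^{c\ln N/L(\varepsilon)}\,\mathrm{poly}(N)$. In particular, it cannot be solved in time $m^{c\ln k/L(\varepsilon)}\,\mathrm{poly}(N)$.*

*Proof.* Write $L=L(\varepsilon)$. We reduce 3SAT on $n$ variables, in time $2^{O_\varepsilon(\sqrt n)}$, to a game with
$$\ln N\le O(\sqrt{nL})+O_\varepsilon(\log n),\tag{2}$$
where the first implied constant is absolute.

If $\varepsilon\le\frac14$, we use Lemma 2 with $\eta=L$. By (1), $L(2\varepsilon)\le16\varepsilon^2\le8L$. We round $S=\sqrt{n/L}$ and $\log_2K=\sqrt{nL}$ up to admissible values. Then $\ln|Z|\le\ln c_0+\ln K+9LS$, and Lemma 1 gives (2).

If $\varepsilon>\frac14$, let $\lambda\ge4$ be the least power of two greater than $2/(1-\varepsilon)$. By (1), $L\ge\frac18$ and
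$$\ln\lambda\le\ln\frac8{1-\varepsilon^2}\le\ln8+L\le18L.$$
We use Lemmas 3 and 4 with $S=\lceil\sqrt{n/\log_2\lambda}\,\rceil$. The register holds $S^2\log_2\lambda\ge n$ bits. Lemma 1 gives $\ln N=O(S\ln\lambda+\log n)$, and (2) follows.

In both cases, $(\ln N)^2/L\le Cn+o(n)$ for an absolute constant $C$. An algorithm as in the statement would decide 3SAT in time $e^{cCn+o(n)}$. This contradicts ETH when $c$ is small enough. □

**Theorem 2.** *Assume the strong ETH. For every fixed $\varepsilon\in(0,\frac12)$ and $0<c<1/L(2\varepsilon)$, $\mathsf{Gap}(\varepsilon)$ cannot be solved in time $m^{c\ln k}\,\mathrm{poly}(N)$.*

*Proof.* Choose $\eta,\zeta>0$ with $c\,(L(2\varepsilon)+\eta)=1-\zeta$. Consider a formula on $n$ variables of any fixed clause width. We use Lemma 2, rounding $S=n^{2/3}$ and $\log_2K=n^{1/3}$ up to admissible values.

Outside the evaluation phase, the game has only $2^{O(n^{1/3})}$ edges. Hence
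$$\ln m\le(L(2\varepsilon)+\eta+o(1))\,n^{2/3}\qquad\text{and}\qquad\ln k=(\ln2+o(1))\,n^{1/3}.$$
The reduction and the factor $\mathrm{poly}(N)$ cost $2^{o(n)}$. Satisfiability would thus be decided in time $2^{(1-\zeta+o(1))n}$, with $\zeta$ independent of the width. □

**Theorem 3.** *Assume the randomised ETH. There is a constant $c>0$ such that, for all sufficiently large integers $t$, $\mathsf{Gap}(1-m^{-1/t})$ cannot be solved in time $O(N^{ct})$.*

*Proof.* Let $S$ be a constant, and put $\lambda=2^{\lceil n/S^2\rceil}$ for a 3CNF formula on $n$ variables. We draw a uniformly random code and apply the constructions of Lemmas 4 and 1. There is an absolute constant $C$ such that, for large $n$, both $N$ and the construction time are at most $\lambda^{CS}$.

Given $t\ge4C$, choose $S=\lfloor t/(2C)\rfloor\ge t/(4C)$. For large $n$ we have $m^{1/t}\le\sqrt\lambda<\lambda/2$, and so $1-m^{-1/t}<1-2/\lambda$. The reduction is therefore correct whenever the code is expanding, which happens with probability at least $2/3$.

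An algorithm as in the statement would decide 3SAT with bounded error in time
$$O\big(\lambda^{CS}+\lambda^{cCSt}\big)=O\big(2^{4C^2n/t}+2^{4cC^2n}\big).$$
For small $c$ and large $t$, this contradicts the assumption. □

### 3.5 Reward and punish for tolerant players

We now turn to the algorithm. For $v\in V_p$, let $\mathrm{val}(v)$ be the value from $v$ of the zero-sum game in which all other players minimise the payoff of $p$. Both sides have positional strategies that are optimal from all vertices. For integer rewards in $[0,J]$, these strategies and the values can be computed in time polynomial in $m$ and $J$ [20].

A *flow* is a probability distribution $\mu$ on $E$ with equal inflow and outflow at every vertex. We put $r_p(\mu)=\sum_e\mu(e)r_p(e)$. The next two lemmas adapt results of [14, 18].

**Lemma 5.** *A play $\pi$ is the outcome of an $\varepsilon$-equilibrium if and only if $r_p(\pi)\ge\mathrm{val}(v)-\varepsilon$ for all $p\in F$ and all $v\in V_p$ on $\pi$.*

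*Proof.* Player $p$ can secure $\mathrm{val}(v)$ by switching to her optimal strategy at $v$, so the condition is necessary. For sufficiency, let everybody follow $\pi$. If $p$ is the first to leave it, at a vertex $v$, the others switch to their optimal strategy against her. This holds her to $\mathrm{val}(v)$. □

**Lemma 6.** *(a) For every play $\pi$, there is a flow $\mu$, supported on the edges that $\pi$ uses infinitely often, with $r_p(\mu)\ge r_p(\pi)$ for all $p$.*

*(b) Let $Q\subseteq V$, and let $C$ be a strongly connected component of the subgraph induced by $Q$ that is reachable from $v_0$ within $Q$. For every rational flow $\mu$ on $C$, there is a play $\pi$ within $Q$ with $r_p(\pi)=r_p(\mu)$ for all $p$. A description of $\pi$ can be computed in polynomial time.*

*Proof.* For (a), take a limit point of the edge frequencies of the prefixes of $\pi$.

For (b), write a multiple of $\mu$ as a sum of at most $m$ simple cycles with positive integer multiplicities $c_j$. Move to $C$. In round $i$, traverse the $j$-th cycle $ic_j$ times, for each $j$, and use shortest paths in $C$ between the cycles. The first $i$ rounds have length $\Theta(i^2)$, whereas their connecting paths and the next round have length $O(i)$. Hence the edge frequencies converge to $\mu$. □

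By these lemmas, $\mathsf{opt}$ is the maximum, over all $Q$ and $C$, of a linear program: maximise $r_d(\mu)$ over flows on $C$, subject to $r_p(\mu)\ge\mathrm{val}(v)$ for $p\in F$ and $v\in Q\cap V_p$. The values $\mathrm{val}(v)$ are means of simple cycles. Thus $\mathsf{opt}$ is a rational number with denominator at most $2^b$, where $b$ is a fixed polynomial in $N$. It also follows that games with a bounded number of edges can be solved exactly in polynomial time, by enumeration.

**Flows of maximal entropy.** Instead of trying all sets $Q$, we offer the players the most evenly spread flow and see who objects.

**Lemma 7.** *Let $\Pi$ be a nonempty polytope of flows, given by rational inequalities, and let $\nu$ maximise $H$ on $\Pi$.*

*(a) If $\mu\in\Pi$ and $r_p(\mu)-r_p(\nu)\ge\gamma>0$, then $H(\mu)\le H(\nu)-L(\gamma)$.*

*(b) In time polynomial in the input and $1/\delta$, we can compute a rational $\nu'\in\Pi$ with $|r_p(\nu')-r_p(\nu)|\le\delta$ for all $p$.*

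*Proof.* Let $\mu\in\Pi$. The derivative of $H$ at $\nu$ in the direction of $\mu$ is at most 0. It would be $+\infty$ if the support of $\mu$ were not contained in that of $\nu$. So it equals $-\sum_e(\mu(e)-\nu(e))\ln\nu(e)$, summed over the support of $\nu$. Rearranging gives the first of the inequalities
$$H(\nu)-H(\mu)\ \ge\ \mathrm{KL}(\mu\|\nu)\ \ge\ \mathrm{kl}\big(r_p(\mu)\,\|\,r_p(\nu)\big).\tag{3}$$
The second is the data processing inequality for the channel that maps $e$ to 1 with probability $r_p(e)$, and to 0 otherwise. This proves (a).

By (3) and Pinsker's inequality, any $\nu'\in\Pi$ with $H(\nu')\ge H(\nu)-2\delta^2$ satisfies (b). Put $g=\lceil2m/\delta^2\rceil$. Approximate $-y\ln y$ to within $1/g$ at the points $y=0,\frac1g,\dots,1$, and take the upper concave envelope. This piecewise linear function is within $2/g$ of $-y\ln y$ on $[0,1]$. Maximising its sum over the edges is a linear program, whose solution loses at most $4m/g\le2\delta^2$ in entropy. □

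**Granting and refusing demands.** Let $\delta=1/J$ for an integer $J$ with $3\delta<\varepsilon$. We round all rewards down to multiples of $\delta$ and solve the $k$ zero-sum games for the rounded rewards. Let $\theta_v$ be the resulting value at $v$ for its owner, again rounded down to a multiple of $\delta$.

From now on we use the original rewards. We have $\theta_v\le\mathrm{val}(v)$, and the computed punishment holds the owner of $v$ to at most $\theta_v+2\delta$ from $v$.

The *demand* of a vertex $v\in V_p$ with $p\in F$ is $(p,\theta_v)$. The set $D$ of all demands satisfies $|D|\le\min\{m,k(J+1)\}$.

Given a target payoff $\tau$, we run the following procedure for each vertex $u$. Its arguments are a set $G$ of granted demands and a set $R$ of refused demands, both initially empty.

1. Let $Q$ be $V$ without the vertices whose demands lie in $R$. Abandon this branch if $Q$ contains no path from $v_0$ to $u$. Otherwise, let $C$ be the strongly connected component of $u$ in $Q$.
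2. Let $\Pi(G,R)$ consist of the flows $\mu$ on $C$ with $r_d(\mu)\ge\tau$ and $r_p(\mu)\ge\theta$ for all $(p,\theta)\in G$. Abandon this branch if the polytope is empty.
3. Compute $\nu'\in\Pi(G,R)$ by Lemma 7(b). If $r_p(\nu')\ge\theta+2\delta-\varepsilon$ for all $(p,\theta)\in D\setminus R$, stop and return $(Q,C,\nu')$.
4. Otherwise, pick a demand that violates this condition. Recurse twice, adding it once to $G$ and once to $R$.

**Lemma 8.** *Every output yields an $\varepsilon$-equilibrium that pays the dictator at least $\tau$. If $\tau\le\mathsf{opt}$, there is an output. With $T=\lfloor\ln m/L(\varepsilon-3\delta)\rfloor$, the running time is $\sum_{j\le T}\binom{|D|}j$ times a polynomial in $J$ and the length of the input.*

*Proof.* From an output, Lemma 6(b) produces a play within $Q$ whose payoffs are those of $\nu'$. We enforce it with the computed punishments, as in Lemma 5. A player $p\in F$ who first deviates at $v$ receives at most $\theta_v+2\delta\le r_p(\nu')+\varepsilon$.

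The demand picked in Step 4 is not in $R$. It is not in $G$ either, because $2\delta<\varepsilon$. So every branch has length at most $|D|$.

Let $\pi$ be the play of an exact equilibrium with $r_d(\pi)\ge\tau$. Choose a vertex $u$ that $\pi$ visits infinitely often, and a flow $\mu$ as in Lemma 6(a). Follow the branch that grants a demand exactly if it belongs to a vertex on $\pi$. Along this branch, $\pi$ stays within $Q$ and $\mu$ is supported on $C$. By Lemma 5, $\mu$ meets every granted demand, so $\mu\in\Pi(G,R)$. The branch is never abandoned, and hence it ends with an output.

For the running time, observe that the polytopes shrink along every branch. Let $\nu$ maximise the entropy on $\Pi(G,R)$, and let $(p,\theta)$ be the demand picked in Step 4. Then
$$r_p(\nu)\le r_p(\nu')+\delta<\theta-(\varepsilon-3\delta).$$
By Lemma 7(a), granting this demand either empties the polytope or lowers its maximal entropy by at least $L(\varepsilon-3\delta)$. Entropies lie in $[0,\ln m]$, so every call that reaches Step 3 has $|G|\le T$.

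Such a call is determined by a sequence of at most $|D|$ decisions, at most $T$ of which are grants. For each $u$ there are at most $(|D|+1)\sum_{j\le T}\binom{|D|}j$ such calls, and each has at most two children. □

**Theorem 4.** *For political as well as Nash equilibria, the following hold.*

*(a) For every fixed rational $\varepsilon\in(0,1)$, $\mathsf{Opt}(\varepsilon)$ can be solved in time $m^{\ln k/L(\varepsilon)}\,\mathrm{poly}(N)$, where the polynomial depends on $\varepsilon$.*

*(b) For every fixed integer $t\ge1$, $\mathsf{Opt}(1-m^{-1/t})$ can be solved in time $N^{O(t)}$.*

*Proof.* We first show that polynomially many targets suffice. The procedure succeeds for $\tau=0$, and we are done if it succeeds for $\tau=1$. Otherwise, bisection finds $\tau_0<\tau_1<\tau_0+2^{-2b}$ with success at $\tau_0$ and failure at $\tau_1$. In particular, $\mathsf{opt}<\tau_1$.

If $\mathsf{opt}>\tau_0$, then $\mathsf{opt}$ is the unique fraction in $[\tau_0,\tau_1]$ with denominator at most $2^b$. We look for such a fraction using continued fractions, try it as a final target, and return the best output found.

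For (a), take $J=\lceil\log_2m\rceil+\lceil6/\varepsilon\rceil$. Since $1/L$ is Lipschitz on $[\varepsilon/2,\varepsilon]$, we have $T\le\ln m/L(\varepsilon)+O_\varepsilon(1)$. Therefore
$$\sum_{j\le T}\binom{|D|}j\le k^T\Big(1+\frac1k\Big)^{|D|}\le k^Te^{J+1}\le m^{\ln k/L(\varepsilon)}N^{O_\varepsilon(1)}.$$

For (b), games with $m<64^t$ are solved exactly. Otherwise, put $\lambda=\lfloor m^{1/t}\rfloor$. We use the tolerance $1-1/\lambda\le1-m^{-1/t}$ and $J=3\lambda$. By (1),
$$L(1-2/\lambda)\ge\ln(\lambda/4)\ge\frac{\ln m}{2t}.$$
Thus $T\le2t$, and the binomial sum is at most $(m+1)^{2t}$. □

**Corollary 1.** *For every fixed $c>0$, $\mathsf{Opt}(1-m^{-c})$ can be solved in polynomial time. Assuming the randomised ETH, $\mathsf{Gap}(1-m^{-f(m)})$ cannot be solved in polynomial time for any positive function $f$ that tends to 0.*

*Proof.* The first claim is Theorem 4(b) with $t\ge1/c$. For the second, note that $f(m)\le1/t$ for every fixed $t$ and all large $m$. As games with few edges can be solved exactly, a polynomial algorithm would solve $\mathsf{Gap}(1-m^{-1/t})$ with an exponent independent of $t$. This contradicts Theorem 3. □

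## 4 Discussion

Any fixed tolerance brings the cost of matching the best exact equilibrium down to quasi-polynomial time. Under ETH, the best possible exponent is $\Theta(\ln k/L(\varepsilon))$, with absolute constants, for every fixed $\varepsilon\in(0,1)$.

The difficulty does not come from computing punishments. Our hard games are acyclic apart from the exits and the dictator's hub, so their zero-sum values can be found by backward induction. Being handed these values, as in [14, Theorem 6], does not affect the lower bounds.

We have not determined the leading constant. For small $\varepsilon$, Theorems 2 and 4 place the best coefficient of $\ln k$ between $(1-o(1))/(8\varepsilon^2)$ and $1/(2\varepsilon^2)$, assuming the strong ETH. Closing this gap remains open.
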